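\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}
\newtheorem*{informal}{Contributions and Main Results (Informal)}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Kr}{\mathcal{K}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\nm}[1]{\|#1\|}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bJ}{\mathbf{J}}
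\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\KN}{K_{\mathrm N}}
\newcommand{\KS}{K_{\mathrm S}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Span}{Span}

\title{Sharp worst-case complexity of nonconvex Newton-MR\\ with and without Krylov subspace regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu and Roosta showed that Newton-MR finds an $\eps$-stationary point in $O(\eps^{-3/2})$ iterations, provided that its Krylov subspaces have two regularity properties. In this paper, we determine how much of this guarantee survives without them. We consider functions on $\R^d$ that are bounded below and have Lipschitz gradient and Hessian. We work in exact arithmetic, with the inexactness test applied before the curvature test. For the prescribed inner tolerance of order $\sqrt\eps$, the worst case is $\Theta(\eps^{-2})$ iterations if $d\ge2$, and $\Theta(d\,\eps^{-9/5})$ gradients and Hessian-vector products if $d\ge\eps^{-3/5}$. A looser tolerance, of order $\eps^{1/4}$, lowers the latter to $\Theta(d\,\eps^{-3/2})$ if $d\ge\eps^{-2/3}$. For the prescribed tolerance, we also show that the second regularity property is redundant. If the first holds along the iterates with constant $\eps^{p}$, the $O(\eps^{-3/2})$ iteration bound is true for $p<1/4$ and false for $p>1/4$. If the second property is kept, the threshold is $p=1/2$.
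\end{abstract}

\section{Introduction}

We study the problem
\[
\min_{\bx\in\R^d} f(\bx),
\]
where $f$ is smooth and possibly nonconvex, and we seek a point with $\nm{\nabla f(\bx)}\le\eps$. Second-order methods that do this in the optimal $O(\eps^{-3/2})$ iterations usually regularize the Newton system. The Newton-MR algorithm of Liu and Roosta \cite{LR}, which extends \cite{RLXM}, does not. It applies MINRES \cite{PS} to the unmodified system, and performs a line-search along either an approximate solution (SOL) or a residual of nonpositive curvature (NPC).

The $O(\eps^{-3/2})$ iteration bound of \cite[Theorem 3]{LR} rests on two Krylov subspace regularity properties. The first says that, until NPC is detected, the Hessian has curvature at least $\sigma>0$ on the Krylov subspace. The second says that an NPC residual is at least $\omega>0$ times as long as the gradient. The algorithm enforces neither. Without the first, the analysis gives no lower bound on the decrease from a SOL step. Without the second, it gives only a decrease of order $\eps^{9/4}$ from an NPC step.

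In this light, we ask how far these assumptions can be weakened, and what the complexity becomes when they are removed. We answer with matching upper and lower bounds. The upper bounds come from two observations. First, the inexactness tests that \emph{fail} before MINRES stops limit how long a SOL direction of small slope can be, however ill-conditioned the Hessian is. Second, an NPC step that achieves little decrease must \emph{increase} the gradient, and reducing the gradient again forces a decrease in $f$.

\begin{informal}
Let $f$ be bounded below with Lipschitz gradient and Hessian, and let $\eta$ be the inner tolerance. Arithmetic is exact, and in (1)--(3) the inexactness test precedes the NPC test.
\begin{enumerate}
\item[\bf(1)] For $\eta\asymp\eps^a$ with $1/4\le a\le1/2$, Newton-MR stops within $O(\eps^{-2})$ iterations without either regularity property (Theorem~\ref{t:it}). For $d\ge2$, no tolerance gives a better order (Theorem~\ref{t:plane}).
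\item[\bf(2)] For the same tolerances and $d\ge3$, the worst-case number of NPC steps is $\Theta((\eta\eps)^{-6/5})$. For $d\ge\eps^{-2/3}$, the worst-case number of gradients and Hessian-vector products is $\Theta(d(\eta\eps)^{-6/5})$; when $a=1/2$, it suffices that $d\ge\eps^{-3/5}$ (Theorems~\ref{t:it}, \ref{t:op} and~\ref{t:cycle}).
\item[\bf(3)] Let $\eta\asymp\sqrt\eps$, as in \cite{LR}, and let the first property hold along the iterates with $\sigma=\eps^p$. The proof in \cite{LR} yields $O(\eps^{-3/2})$ iterations if $p\le1/6$ and $\omega$ is constant.
\begin{enumerate}
\item[\bf(3.i)] Without the second property, this rate holds for $p<1/4$ and fails for $p>1/4$ (Theorems~\ref{t:reg} and~\ref{t:quarter}).
\item[\bf(3.ii)] With constant $\omega$, it holds for $p<1/2$ and fails for $p>1/2$ (Theorems~\ref{t:reg} and~\ref{t:plane}).
\end{enumerate}
\item[\bf(4)] If the NPC test comes first, the iterates can converge to a non-stationary point, even when the first property holds along them with $\sigma=1/2$ (Proposition~\ref{p:order}).
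\end{enumerate}
\end{informal}

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|c|c|c|}
\hline
Algorithm & Krylov regularity & Iterations & Operations\\ \hline\hline
Damped Newton-CG \cite{ROW} & not assumed & $O(\eps^{-3/2})$ & $\tilde O(\eps^{-7/4})$\\ \hline
Newton-MR, $\eta\asymp\eps^{1/2}$ \cite{LR} & constant $\sigma,\omega$ & $O(\eps^{-3/2})$ & $O(d\,\eps^{-3/2})$\\ \hline\hline
Newton-MR, $\eta\asymp\eps^{1/2}$ & $\sigma=\eps^p$, $p<1/4$ & $O(\eps^{-3/2})$ & $O(d\,\eps^{-3/2})$\\ \hline
Newton-MR, $\eta\asymp\eps^{1/2}$ & not assumed & $\Theta(\eps^{-2})$ & $\Theta(d\,\eps^{-9/5})$\\ \hline
Newton-MR, $\eta\asymp\eps^{1/4}$ & not assumed & $\Theta(\eps^{-2})$ & $\Theta(d\,\eps^{-3/2})$\\ \hline
\end{tabular}
\caption{First-order complexity for $d\ge\eps^{-2/3}$. The last three rows are proved here. Under a further spectral assumption, \cite[Theorem 4]{LR} removes the factor $d$ from the second row.}
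\end{table}

We close this section with notation and related work. Section~\ref{s:minres} develops the properties of MINRES that we need. Sections~\ref{s:upper} and~\ref{s:lower} contain the upper and lower bounds, and Section~\ref{s:conc} states what remains open. Standard MINRES identities are collected in Appendix~\ref{s:app}.

\subsubsection*{Notation and Definitions}

Bold letters denote vectors and matrices, norms are Euclidean or spectral, and $\be_i$ is a coordinate vector. We write $\bg$ and $\bH$ for the gradient and Hessian at the current iterate, $\gamma=\nm\bg$, and $\gamma_+$ for the gradient norm at the next iterate. Let $\Kr_j=\Span\{\bg,\bH\bg,\dots,\bH^{j-1}\bg\}$. The MINRES iterate $\bs_j$ minimizes $\nm{\bH\bs+\bg}$ over $\Kr_j$, with $\bs_0=\zero$. We set
\[
\br_j=-\bg-\bH\bs_j,\quad \phi_j=\nm{\br_j},\quad h_j=\nm{\bH\br_j},\quad \kappa_j=\ip{\br_j,\bH\br_j},\quad y_j=\nm{\bH\bs_j}^2,\quad u_j=y_{j+1}-y_j .
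\]
For a search direction $\bd$, we put $\delta=-\ip{\bg,\bd}$ and call $\psi=\delta/\nm\bd$ its \emph{slope}.

The constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on the parameters $\theta,a,\rho,\zeta$ of Section~\ref{s:upper}, and on $p,\omega$ where these appear. Our theorems hold for all $\eps$ below a threshold that may also depend on the parameters $\bar\alpha$ and $\Delta$ of that section. Neither the constants nor the threshold depend on $d$. The symbol $o(\cdot)$ refers to $\eps\to0$.

\subsubsection*{Complexity of Related Methods}

The rate $\eps^{-3/2}$ is attained by cubic regularization \cite{NP} and is optimal for functions with Lipschitz Hessian \cite{CDHS}. When the gradient is also Lipschitz, the optimal rate for deterministic first-order methods is $\eps^{-7/4}$ \cite{LiLin,Zhou}. Cartis, Gould and Toint \cite{CGT10,CGT18} showed that steepest descent and Newton's method can need order $\eps^{-2}$ iterations. We follow their approach of prescribing derivatives along a trajectory and interpolating. Here the examples must also control the inner stopping tests and a forward line-search.

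Among MINRES-based methods, Lim and Roosta \cite{Lim} replace the NPC test by a test with a positive curvature threshold. They prove an $O(\eps^{-2})$ bound whose constant degenerates as either that threshold or $\eta$ tends to zero; for $\eta\asymp\sqrt\eps$ it is no better than $\eps^{-3}$. Smee and Roosta \cite{SR} use such a threshold for constrained problems. Zeng et al.\ \cite{ZLOM} prove asymptotic convergence for a regularized variant with a gradient fallback. Closest to our question, Rahbarnia, Monnet and Orban \cite{RMO} dispute the $\eps^{-3/2}$ rate of \cite{LR}, and prove a sharp $\eps^{-2}$ bound for their own method R2N. That method regularizes its model and requires NPC directions to be gradient-related, which plays the role of the second regularity property. Our bounds concern Newton-MR itself, with none of these safeguards.

\section{MINRES: What the Stopping Tests Certify}\label{s:minres}

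The inner solver of Newton-MR can be stated without reference to its implementation.

\begin{algo}[MINRES$(\bH,\bg,\eta)$]\label{a:minres}
For $j=0,1,2,\dots$:
\begin{enumerate}
\item (Inexactness test) If $j\ge1$ and $\nm{\bH\br_j}\le\eta\nm{\bH\bs_j}$, return $\bd=\bs_j$ with type SOL.
\item (NPC test) Otherwise, if $\kappa_j\le0$, return $\bd=\br_j$ with type NPC.
\end{enumerate}
\end{algo}

We denote the final index by $m$. The call uses at most $m+1$ Hessian-vector products, and at least $m$.

\begin{remark}[Order of the Tests]
This is the order used in \cite{Lim,SR} and in the discussion leading to \cite[Assumption 4]{LR}. The listing \cite[Algorithm 1]{LR} prints the NPC test first. Proposition~\ref{p:order} shows that, in that order, smoothness alone gives no complexity bound at all.
\end{remark}

By Lemma~\ref{l:basic} in the appendix, $m\le d$, $y_j=\gamma^2-\phi_j^2$, $\bH$ is positive definite on $\Kr_m$, and
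\begin{gather}
\ip{\br_i,\br_j}=\phi_j^2,\qquad \ip{\br_i,\bH\br_j}=0,\qquad u_i\ge\kappa_i^2/h_i^2>0\qquad(0\le i<j\le m),\label{e:orth}\\
\bs_m=\sum_{i<m}w_i\br_i,\qquad w_i=\frac{y_m-y_i}{\kappa_i}>0.\label{e:expand}
\end{gather}
In particular, an NPC direction has slope $\psi=\phi_m$.

\subsection{Properties of Solution Directions}

In this subsection, $\nm\bH\le1$ and $0<\eta\le1$. The failed inexactness tests give $\phi_i^2\ge h_i^2\ge\eta^2y_i$ for $i<m$. Lemma~\ref{l:weights} converts this into a bound on the weights in \eqref{e:expand}. The inequality $\kappa_0\ge h_0^2$ in its proof also appears in the proof of \cite[Lemma 3.2]{ZLOM}.

\begin{lemma}\label{l:weights}
We have $u_i\ge\kappa_i\ge\eta^2y_i$ for $0\le i\le m-2$, and $w_i\le2\phi_i^2/(\eta^2y_i)$ for $1\le i\le m-1$.
\end{lemma}

\begin{proof}
Let $i\le m-2$. Both $\br_i$ and $\bH\br_i$ lie in $\Kr_m$, where $\bH$ defines an inner product. The Cauchy--Schwarz inequality for it gives $h_i^4\le\kappa_i\ip{\bH\br_i,\bH^2\br_i}\le\kappa_ih_i^2$. Hence $\kappa_i\ge h_i^2\ge\eta^2y_i$, and $u_i\ge\kappa_i$ by \eqref{e:orth}. Since $y_m-y_i\le\phi_i^2$, the bound on $w_i$ follows for these $i$.

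It remains to treat $j=m-1\ge1$. By \eqref{e:orth}, the vectors $\br_i-\br_{i+1}$, $0\le i\le j$, are orthogonal with squared norms $u_i>0$. They therefore form a basis of $\bH\Kr_{j+1}$. Expanding $\bH\br_j$ in this basis gives
\[
h_j^2=\kappa_j^2\left(1/u_j+1/u_{j-1}\right).
\]
The first part gives $y_j=y_{j-1}+u_{j-1}\le2u_{j-1}/\eta^2$. Put $X=\phi_j^2/(\eta^2y_j)\ge1$. Using $w_j=u_j/\kappa_j$ and $u_j\le\phi_j^2$, we get
\[
w_j^2=\frac{u_j+u_j^2/u_{j-1}}{h_j^2}\le X+2X^2\le4X^2.\qedhere
\]
\end{proof}

The next lemma replaces the first regularity property in our analysis. None of its bounds involves a condition number.

\begin{lemma}\label{l:sol}
Suppose Algorithm~\ref{a:minres} returns $\bs=\bs_m$ with type SOL. Then
\begin{enumerate}
\item[(i)] $\delta\ge\ip{\bs,\bH\bs}$ and $\delta\ge\gamma^2/2$;
\item[(ii)] $m\le2+2\big(\delta/(\eta\gamma)^2\big)^{1/3}$;
\item[(iii)] if $\psi\le\gamma/4$, then $\nm\bs\le512\,\psi^5/(\eta\gamma)^4$.
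\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{e:orth} and \eqref{e:expand}, $\delta=\sum_{i<m}w_i\phi_i^2$.

(i) We have $\delta-\ip{\bs,\bH\bs}=\ip{\bs,\br_m}=\phi_m^2\sum_iw_i\ge0$, as is known from \cite{LR22}. Also $\delta\ge w_0\gamma^2$. If $m\ge2$, then $w_0\ge u_0/\kappa_0\ge1$. If $m=1$, then $\bs=w_0\br_0$, and the inexactness test gives $h_0\le h_1+\nm{\bH^2\bs}\le(1+\eta)w_0h_0$. So $w_0\ge1/2$.

(ii) Let $n=\lfloor(m-1)/2\rfloor$. We may assume $n\ge1$. Put $z_i=1-y_i/y_{m-1}$. For $i<n$ we have $\phi_i^2\ge\gamma^2z_i$, and Lemma~\ref{l:weights} gives $w_i\ge(y_{m-1}-y_i)/u_i=z_i/(z_i-z_{i+1})$. By Cauchy--Schwarz,
\[
n^2\le\sum_{i<n}\frac{z_i^2}{z_i-z_{i+1}}\;\sum_{i<n}\frac{z_i-z_{i+1}}{z_i^2}
\le\frac{\delta}{\gamma^2}\Big(\frac1{z_n}-1\Big)=\frac{\delta}{\gamma^2}\,\frac{y_n}{y_{m-1}-y_n}.
\]
Moreover, $y_{m-1}-y_n=\sum_{i=n}^{m-2}u_i\ge n\eta^2y_n$. Hence $n^3\le\delta/(\eta\gamma)^2$, and $m\le2n+2$.

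(iii) Let $I=\{i<m:\phi_i\le2\psi\}$. Then $\sum_{i\notin I}w_i\phi_i\le\delta/(2\psi)=\nm\bs/2$. Since $\nm\bs\le\sum_iw_i\phi_i$, we obtain
\[
\nm\bs\le2\sum_{i\in I}w_i\phi_i .
\]
The set $I$ has the form $\{j,\dots,m-1\}$. On it, $\phi_i\le\gamma/2$, so $y_i\ge\gamma^2/2$. Lemma~\ref{l:weights} now gives $w_i\phi_i\le32\psi^3/(\eta\gamma)^2$ for $i\in I$, and
\[
4\psi^2\ge\phi_j^2=\sum_{i=j}^{m-2}u_i+\phi_{m-1}^2\ge|I|\,(\eta\gamma)^2/2 .
\]
Combining these three bounds proves the claim.
\end{proof}

\subsection{Delaying the Detection of NPC}

NPC directions have no counterpart of Lemma~\ref{l:sol}(ii). If the gradient is a null vector of the Hessian, an arbitrarily small perturbation can make MINRES explore almost the whole space and then return a direction of our choice. We prescribe the residuals first and build the matrix from them, an idea due to Greenbaum, Pt\'ak and Strako\v s \cite{GPS} in the case of GMRES. We identify $\R^3$ with $\R^3\times\{\zero\}\subseteq\R^{3+n}$.

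\begin{lemma}\label{l:delay}
Let $n\ge0$ and $0<\eta^2\le1/512$. Let $\bH_0\in\R^{3\times3}$ be symmetric, and let $\bb\neq\br$ in $\R^3$ satisfy
\begin{equation}\label{e:steer}
\bH_0\bb=\zero,\qquad\ip{\bb-\br,\br}=0,\qquad\ip{\br,\bH_0\br}=0,\qquad\nm{\bH_0\br}>\eta\nm\bb .
\end{equation}
There is a positive semidefinite $\bJ\in\R^{n\times n}$ with $\nm\bJ\le1/4$ such that every neighborhood of $(\bH_0\oplus\bJ,-\bb)$ contains a pair $(\bH,\bg)$, with $\bH$ symmetric and $\nm\bg\ge\nm\bb$, for which Algorithm~\ref{a:minres} returns $\br$ with type NPC and $m=n+1$.
\end{lemma}

\begin{proof}
Let $q=1+512\eta^2\le2$ and $\iota>0$. Take $\bv_0,\dots,\bv_{n-1}$ along the last $n$ coordinate axes with $\nm{\bv_j}^2=\iota^2q^{j+1}$, and let $\bv_n=\bb-\br$. These vectors and $\br$ are mutually orthogonal. Put $\xi_j(\bx)=\ip{\bx,\bv_j}/\nm{\bv_j}^2$, $\xi_{-1}=0$ and $k_j=\iota^2q^j/16$. Define
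\[
\ip{\bx,\bH\bx}=\ip{\bx,(\bH_0\oplus\zero)\bx}+\sum_{j=0}^nk_j\big(\xi_j(\bx)-\xi_{j-1}(\bx)\big)^2,\qquad-\bg=\br+\sum_{j=0}^n\bv_j .
\]
As $\iota\to0$, we have $\bg\to-\bb$, and the sum in $\bH$ tends to $\frac1{16}\sum_{j=0}^n(q^{-1/2}z_j-z_{j-1})^2$. Here $z_0,\dots,z_{n-1}$ are the last $n$ coordinates of $\bx$, and $z_{-1}=z_n=0$. This form defines $\bJ$.

Let $\tilde\br_j=\br+\sum_{i\ge j}\bv_i$. For $j\le n$, its component in $\R^3$ is $\bb$. Therefore
\[
\bH\tilde\br_j=k_j\big(\bv_j/\nm{\bv_j}^2-\bv_{j-1}/\nm{\bv_{j-1}}^2\big),
\]
with the last term absent for $j=0$. By induction, $\Kr_j=\Span\{\tilde\br_0,\dots,\tilde\br_{j-1}\}$ and $\bH\Kr_j=\Span\{\bv_0,\dots,\bv_{j-1}\}$ for $j\le n+1$. Hence $\br_j=\tilde\br_j$.

For $j\le n$ we have $\kappa_j=k_j>0$. For $1\le j\le n$ we also have
\[
\eta^2y_j<\eta^2\nm{\bv_{j-1}}^2\frac q{q-1}\le\frac{\nm{\bv_{j-1}}^2}{256}=\frac{k_j^2}{\nm{\bv_{j-1}}^2}\le h_j^2 .
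\]
So neither test stops the solver before $j=n+1$. There $\br_j=\br$ and $\bH\br=\bH_0\br$. By \eqref{e:steer} and $y_j\le\nm\bg^2$, the inexactness test fails for small $\iota$, and the NPC test succeeds.
\end{proof}

\section{Newton-MR: Algorithm and Upper Bounds}\label{s:upper}

We analyze \cite[Algorithm 4]{LR}, with line-search parameters $\rho\in(0,1/2)$, $\zeta\in(0,1)$ and $\bar\alpha>0$. A step-size $\alpha$ is \emph{accepted} if
\begin{equation}\label{e:armijo}
f(\bx+\alpha\bd)\le f(\bx)-\rho\alpha\delta .
\end{equation}

\begin{algo}[Newton-MR]\label{a:nmr}
While $\nm{\nabla f(\bx_k)}>\eps$:
\begin{enumerate}
\item Obtain $\bd_k$ from Algorithm~\ref{a:minres} with tolerance $\eta$.
\item For type SOL, let $\alpha_k$ be the first accepted value among $1,\zeta,\zeta^2,\dots$
\item For type NPC, try $\bar\alpha$. If it is rejected, multiply by $\zeta$ until acceptance. Otherwise, divide by $\zeta$ until the first rejection. Let $\alpha_k$ be the last accepted value.
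\item Set $\bx_{k+1}=\bx_k+\alpha_k\bd_k$.
\end{enumerate}
\end{algo}

Let $\KS$ and $\KN$ count the SOL and NPC steps, and let $K=\KS+\KN$. The \emph{operation count} $W=\sum_k(m_k+2)$ is, up to a constant factor, the number of gradients and Hessian-vector products. Unless stated otherwise,
\begin{equation}\label{e:tol}
\eta=\theta\eps^a,\quad\theta>0,\quad\tfrac14\le a\le\tfrac12,\qquad\tau=\eta\eps,\qquad\text{so that}\quad\eps^{3/2}\lesssim\tau\lesssim\eps^{5/4}.
\end{equation}
The choice made in \cite{LR} is $a=1/2$.

\subsection{Blanket Assumption}

\begin{assumption}[Smoothness]\label{as:smooth}
The function $f$ is twice continuously differentiable, $\nm{\nabla^2f}\le1$, the Hessian is $1$-Lipschitz, and $f(\bx_0)-\inf f\le\Delta$.
\end{assumption}

The unit constants lose no generality. If the gradient and Hessian have Lipschitz constants $L_g$ and $L_H$, pass to $(L_H^2/L_g^3)f(L_g\bx/L_H)$. This only rescales the iterates and the parameters $\eps,\theta,\bar\alpha,\Delta$.

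\subsection{Complexity Without Krylov Subspace Regularity}

For a given iteration, let $\ell=\alpha\nm\bd$ be the step length and $D$ the decrease in $f$. By \eqref{e:armijo} and Assumption~\ref{as:smooth},
\begin{equation}\label{e:basic}
D\ge\rho\alpha\delta=\rho\psi\ell,\qquad\big|\gamma_+-\nm{\bg+\alpha\bH\bd}\big|\le\ell^2/2 .
\end{equation}
We call a step \emph{full} if it has type SOL and $\alpha=1$. The first lemma is the usual line-search estimate.

\begin{lemma}\label{l:ls}
Under Assumption~\ref{as:smooth}, the line-search terminates. A step that is not full satisfies $\ell\gtrsim\sqrt\psi$ and $D\gtrsim\psi^{3/2}$.
\end{lemma}

\begin{proof}
Every trial value satisfies $\alpha^2\ip{\bd,\bH\bd}\le\alpha\delta$, by Lemma~\ref{l:sol}(i) or by nonpositive curvature. A trial step of length $l$ thus changes $f$ by at most $-\psi l/2+l^3/6$, and is accepted if $l^2\le3(1-2\rho)\psi$. Very long steps are rejected because $f$ is bounded below. If the step is not full, the length $\ell/\zeta$ was rejected. This gives the first bound, and \eqref{e:basic} gives the second.
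\end{proof}

Next we show that a SOL step always does as well, in order, as a gradient step at accuracy $\eps$, and that it cannot reduce the gradient without decreasing $f$.

\begin{lemma}\label{l:solstep}
Under Assumption~\ref{as:smooth} and \eqref{e:tol}, a SOL step satisfies
\[
D\gtrsim\eps^2\qquad\text{and}\qquad\gamma-\gamma_+\lesssim D/\gamma+D^2/\gamma^2+D^{5/3}\tau^{-4/3}.
\]
\end{lemma}

\begin{proof}
A full step has $D\ge\rho\gamma^2/2$ by Lemma~\ref{l:sol}(i). Suppose the step is not full. If $\psi>\gamma/4$, then $D\gtrsim\eps^{3/2}$. Otherwise Lemmas~\ref{l:sol}(iii) and~\ref{l:ls} give $\sqrt\psi\lesssim\ell\le\nm\bs\lesssim\psi^5/\tau^4$. Hence $D\gtrsim\psi^{3/2}\gtrsim\tau^{4/3}\gtrsim\eps^2$.

For any SOL step, \eqref{e:basic} and $\nm{\bH\bs}\le\gamma$ give $\gamma-\gamma_+\le\alpha\gamma+\ell^2/2$, and $\alpha\gamma\le2D/(\rho\gamma)$. If $\psi>\gamma/4$, then $\ell\lesssim D/\gamma$. Otherwise $\ell\lesssim\psi^5/\tau^4$, so $\ell^6\lesssim(\psi\ell)^5/\tau^4\lesssim D^5/\tau^4$.
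\end{proof}

An NPC step may achieve much less decrease. When it does, it amplifies the gradient.

\begin{lemma}\label{l:npcstep}
Under Assumption~\ref{as:smooth}, there are constants $c_1,c_2>0$ such that an NPC step with $D\le c_1\min\{\gamma^{3/2},\eta\gamma\}$ satisfies
\[
\gamma\lesssim D^{2/3}/\eta\qquad\text{and}\qquad\gamma_+\ge\max\{1/2,\;c_2\eta D^{-1/3}\}\,\gamma .
\]
\end{lemma}

\begin{proof}
Lemma~\ref{l:ls} gives $\phi_m\lesssim D^{2/3}$, so $\phi_m\le\gamma/2$ if $c_1$ is small. Then $m\ge1$ and $y_m\ge\gamma^2/4$. The inexactness test failed at $m$, so $\phi_m\ge h_m>\eta\gamma/2$. This proves the first claim.

If $c_1\le\rho/2$, then $\ell^2=\alpha\phi_m\ell\le\alpha D/\rho\le\alpha h_m$. By \eqref{e:orth}, $\bg\perp\bH\br_m$. Thus \eqref{e:basic} gives
\[
\gamma_+\ge\sqrt{\gamma^2+\alpha^2h_m^2}-\alpha h_m/2\ge\max\{\gamma,\alpha h_m\}/2 .
\]
Finally, $\alpha=\ell/\phi_m\gtrsim\phi_m^{-1/2}\gtrsim D^{-1/3}$.
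\end{proof}

We now combine the two types of step. Using the gradient norm to account for steps of small decrease is familiar from regularized Newton methods \cite{Mish,GJT}. There such steps shrink the gradient, whereas here they enlarge it.

\begin{theorem}[Iteration Complexity]\label{t:it}
Under Assumption~\ref{as:smooth} and \eqref{e:tol}, Algorithm~\ref{a:nmr} satisfies
\[
\KN\lesssim\Delta\tau^{-6/5}\qquad\text{and}\qquad K\lesssim\Delta\eps^{-2}.
\]
\end{theorem}

\begin{proof}
Let $D_*=c_*\tau^{6/5}$, where $c_*\le1$ is a small constant. Call a block of consecutive iterations \emph{flat} if its total decrease is at most $D_*$. We claim that a flat block contains at most four NPC steps.

Since $\tau^{6/5}\lesssim\min\{\eps^{3/2},\eta\eps\}$, Lemma~\ref{l:npcstep} applies to each NPC step of the block when $c_*$ is small. Such a step satisfies
\begin{equation}\label{e:amp}
\gamma\lesssim\eps\tau^{-1/5}\lesssim\eps^{7/10},\qquad\gamma_+\ge A\gamma,\qquad\text{where }A=c_2\tau^{3/5}/\eps\gtrsim\eps^{-1/10}.
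\end{equation}
In particular, it ends with gradient norm at least $\Gamma=A\eps=c_2\tau^{3/5}$.

Now consider a SOL step of the block with $\gamma\ge\Gamma/2$. As $D\le\tau^{6/5}$, Lemma~\ref{l:solstep} gives
\[
\gamma-\gamma_+\lesssim D/\Gamma+D+D\tau^{-8/15}\lesssim D/\Gamma,
\]
with constants independent of $c_*$. For small $c_*$, the reductions from all such steps sum to at most $\Gamma/2$. By induction along the block, the SOL steps that follow an NPC step therefore keep at least half of the gradient norm that it produced. So the $j$th NPC step starts with $\gamma\ge(A/2)^{j-1}\eps$. For $j=5$ this is $\gtrsim\eps^{6/10}$, which contradicts \eqref{e:amp} for small $\eps$. The claim follows.

Split the run greedily into pieces, each made of a maximal flat block, possibly empty, and one further iteration. Every piece except possibly the last decreases $f$ by more than $D_*$. Hence $\KN\le5(\Delta/D_*+1)$. Finally, $\KS\lesssim\Delta\eps^{-2}$ by Lemma~\ref{l:solstep}, and $\tau^{-6/5}\lesssim\eps^{-9/5}$.
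\end{proof}

Since $m\le d$, Theorem~\ref{t:it} gives $W\lesssim d\Delta\eps^{-2}$. This is not sharp in high dimension, because SOL steps of small decrease need few inner iterations.

\begin{theorem}[Operation Complexity]\label{t:op}
Under Assumption~\ref{as:smooth} and \eqref{e:tol}, Algorithm~\ref{a:nmr} satisfies
\[
W\lesssim\Delta\big(d\,\tau^{-6/5}+\tau^{-8/5}+\eps^{-4/3}\tau^{-2/3}\big).
\]
In particular, $W\lesssim d\Delta\tau^{-6/5}$ if $d\ge\eps^{-2/3}$, or if $a=1/2$ and $d\ge\eps^{-3/5}$.
\end{theorem}

\begin{proof}
Fix a small constant $c>0$. The NPC steps and the steps with $D>c\tau^{6/5}$ number $\lesssim\Delta\tau^{-6/5}$, and each contributes at most $d+2$ to $W$.

Any other step has type SOL and $\delta\ge\tau^2/2$, so Lemma~\ref{l:sol}(ii) gives $m+2\lesssim(\delta/\tau^2)^{1/3}$. If the step is full, then $\eps^2\lesssim\delta\lesssim D$, so $m+2\lesssim D\eps^{-4/3}\tau^{-2/3}$. If it is not, then $\psi\lesssim D^{2/3}\lesssim c^{2/3}\eps$, so $\psi\le\gamma/4$ for small $c$. Lemma~\ref{l:sol}(iii) then gives $\delta=\psi\nm\bs\lesssim D^4/\tau^4$, whence $m+2\lesssim D^{4/3}/\tau^2\lesssim D\tau^{-8/5}$. The decreases sum to at most $\Delta$, which proves the bound. The last statement follows from \eqref{e:tol}.
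\end{proof}

\subsection{Complexity With Krylov Subspace Regularity}

We now state \cite[Assumptions 3 and 4]{LR} along the iterates. The first is imposed on all of $\R^d$ in \cite{LR}, but its iteration bound uses it only at the iterates.

\begin{assumption}[Regularity I]\label{as:one}
At every iteration, and for every $j\le m$ at which Algorithm~\ref{a:minres} does not return type NPC, $\ip{\bv,\bH\bv}\ge\sigma\nm\bv^2$ for all $\bv\in\Kr_{j+1}$.
\end{assumption}

\begin{assumption}[Regularity II]\label{as:two}
Every NPC direction satisfies $\nm\bd\ge\omega\gamma$.
\end{assumption}

\begin{theorem}[Iteration Complexity Under Weak Regularity]\label{t:reg}
Let $a=1/2$, and let Assumptions~\ref{as:smooth} and~\ref{as:one} hold with $\sigma=\eps^p$, $0\le p\le1$.
\begin{enumerate}
\item[(i)] We have $K\lesssim\Delta\eps^{-3/2}+\Delta\eps^{-1-2p}\log(1/\eps)$. In particular, $K\lesssim\Delta\eps^{-3/2}$ if $p<1/4$.
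\item[(ii)] If $p<1/2$ and Assumption~\ref{as:two} holds with constant $\omega>0$, then $K\lesssim\Delta\eps^{-3/2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
A SOL step has $\delta\ge\sigma\nm\bs^2$, that is, $\psi\ge\sigma\nm\bs$. If it is not full, then $\nm\bs\gtrsim\sqrt\psi$, so $\psi\gtrsim\sigma^2$ and $D\gtrsim\sigma^3$. If it is full, then $\sigma\phi_m\le h_m\le\eta\gamma$, and \eqref{e:basic} gives
\begin{equation}\label{e:contract}
D\ge\frac{\rho\gamma^2}2,\qquad\gamma_+\le\frac{\eta\gamma}\sigma+\frac D{2\rho\sigma}.
\end{equation}

(i) Except at the last iteration, $\gamma_+>\eps$. For a full step, one of the two terms bounding $\gamma_+$ then exceeds $\eps/2$, and either case gives $D\gtrsim\sigma^2\eps$. Since also $\sigma^3\ge\sigma^2\eps$, we get $\KS\lesssim\Delta\sigma^{-2}\eps^{-1}$.

Let $L=\log_2(1/\eps)$, and let $V$ be $\log_2(\gamma/\eps)$ clipped to $[0,L]$. We claim that, for a constant $C$, every NPC step satisfies
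\begin{equation}\label{e:pot}
V_+-V\ge1-CD\eps^{-3/2}.
\end{equation}
If Lemma~\ref{l:npcstep} does not apply, then $D\gtrsim\gamma\sqrt\eps$. So $1+V\le2\gamma/\eps\lesssim D\eps^{-3/2}$, which gives \eqref{e:pot}. If it applies and $D\le c\eps^{3/2}$ for a small constant $c$, then $\gamma\le1/2$ and $\gamma_+\ge2\gamma$, so $V_+-V\ge1$. If it applies and $D>c\eps^{3/2}$, then $V_+-V\ge-1$, and \eqref{e:pot} holds for $C\ge2/c$.

A SOL step lowers $V$ by at most $L$. Summing over the run gives $\KN\le C\Delta\eps^{-3/2}+(\KS+1)L$.

(ii) NPC steps now have $D\gtrsim\eps^{3/2}$ by Lemma~\ref{l:ls}, and so do SOL steps that are not full. A step with $D\le c\eps^{3/2}$, for small $c$, is therefore full. By \eqref{e:contract}, it has $\gamma\le1$ and $\gamma_+\le\eta\gamma/\sigma+\eps/2$. Unless it is the last step, this implies $\gamma_+\le2\theta\eps^{1/2-p}\gamma$. Only a bounded number of such steps can occur in a row, and the other steps number at most $\Delta\eps^{-3/2}/c$.
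\end{proof}

Any fixed $\sigma>0$ exceeds $\eps^{1/8}$ for small $\eps$. Part (i) thus shows that the iteration bound of \cite{LR} holds for Algorithm~\ref{a:nmr} without the second regularity property.

\section{Newton-MR: Matching Lower Bounds}\label{s:lower}

Our examples are explicit functions, altered by two devices. Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,1/2]$ and $0$ on $[1,\infty)$.

\paragraph{Patching.} Given a center $\bx$, a radius $R$, a vector $\bv$ and a symmetric matrix $\bZ$, the \emph{patch}
\[
P(\bz)=\chi\big(\nm{\bz-\bx}^2/R^2\big)\big(\ip{\bv,\bz-\bx}+\tfrac12\ip{\bz-\bx,\bZ(\bz-\bx)}\big)
\]
adds $\bv$ to the gradient and $\bZ$ to the Hessian at $\bx$. It leaves the value at $\bx$ unchanged, and vanishes outside the ball of radius $R$. By the product rule,
\begin{equation}\label{e:patch}
\nm{\nabla^iP}\lesssim\big(\nm\bv/R^2+\nm\bZ/R\big)R^{3-i},\qquad0\le i\le3,
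\end{equation}
uniformly in $d$. Patches whose centers are at least $2R$ apart do not interact.

\paragraph{Capping.} Fix a smooth $S\le3\Delta/4$ with $S(t)=t$ for $t\le\Delta/2$ and $S$ constant for $t\ge\Delta$. To \emph{cap} a linear term $-\ip{\ba,\bz}$ is to replace it by $-S(\ip{\ba,\bz})$. This changes nothing where $\ip{\ba,\bz}<\Delta/2$, and bounds the term below by $-3\Delta/4$. If $\nm\ba=o(1)$, the capped term has second and third derivatives of size $o(1)$.

\medskip
In Sections~\ref{s:plane}--\ref{s:quarter}, we take $\bx_0=\zero$ and fix $\gamma=\eps+\eps^4$ and $\bb=\gamma\be_1$. The algorithm continues at a point with gradient $-\bb$, but a patch with $\bv=\eps^4\be_1$ makes it stop there.

\subsection{Iteration Complexity}\label{s:plane}

In the first example, a small change to the Hessian makes MINRES stop at once with a gradient step.

\begin{theorem}\label{t:plane}
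Let $d\ge2$.
\begin{enumerate}
\item[(i)] For every $\eta>0$, not necessarily of the form \eqref{e:tol}, some $f$ satisfying Assumption~\ref{as:smooth} has $K\gtrsim\Delta\eps^{-2}$.
\item[(ii)] Let $a=1/2$ and $1/2<p\le5/2$. Some $f$ satisfying Assumptions~\ref{as:smooth}--\ref{as:two}, with $\sigma=\eps^p$ and $\omega=1$, has $K\gtrsim\Delta\eps^{-3/2-(p-1/2)/4}$.
\end{enumerate}
\end{theorem}

\begin{proof}
It suffices to take $d=2$, since $f$ may ignore further coordinates. Let $\sqrt\eps\le\Lambda\le1/4$, let $c_0\le1/2$ be a small constant, and put
\[
\eta'=\min\{\eta,\Lambda\},\qquad\xi=\frac{c_0\gamma}\Lambda\le\Lambda,\qquad\ell=\frac\gamma{\Lambda+\xi^2/\Lambda}\in\Big[\frac\gamma{2\Lambda},\frac\gamma\Lambda\Big],\qquad N=\Big\lfloor\frac\Delta{4\gamma\ell}\Big\rfloor .
\]
Start from $-\gamma z_1+(\Lambda+\eta')z_2^2/2$ and cap the linear term. At each $\bx_k=k\ell\be_1$, $k<N$, use a patch of radius $R=\ell/2$ to change the Hessian to
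\[
\bH=\begin{bmatrix}\xi^2/\Lambda&\xi\\ \xi&\Lambda+\eta'\end{bmatrix}.
\]
At $\bx_N$, use the stopping patch with the same radius. We have $\nm\bZ\le2\xi\le8c_0R$, $\eps^4=o(R^2)$ and $R=o(1)$. By \eqref{e:patch}, Assumption~\ref{as:smooth} holds if $c_0$ is small.

At $\bx_k$, $k<N$, the gradient is $-\bb$ and $\kappa_0>0$. Direct computation gives
\[
\bs_1=\frac{\kappa_0}{h_0^2}\bb=\ell\be_1,\qquad\br_1=\ell(\Lambda,-\xi),\qquad\nm{\bH\br_1}=\ell\xi\eta'\le\eta\nm{\bH\bs_1}.
\]
So $\bs_1$ is returned with type SOL. The unit step decreases $f$ by $\gamma\ell=\delta$ and leads to $\bx_{k+1}$. Thus $K=N\gtrsim\Delta\Lambda\eps^{-2}$, and $\Lambda=1/4$ proves (i).

For (ii), there is no NPC step, so Assumption~\ref{as:two} holds vacuously. Moreover,
\[
\lambda_{\min}(\bH)\ge\frac{\det\bH}{\operatorname{tr}\bH}\ge\frac{c_0^2\eps^2\eta'}{3\Lambda^4}.
\]
Take $\Lambda=c\,\eps^{(5-2p)/8}$. For small $\eps$, we have $\Lambda\ge\sqrt\eps$ and $\eta'=\theta\sqrt\eps$. If the constant $c$ is small, then $\lambda_{\min}(\bH)\ge\eps^p$. The bound on $K$ is the one claimed.
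\end{proof}

\subsection{Operation Complexity}\label{s:cycle}

The second example realizes the mechanism in the proof of Theorem~\ref{t:it}. An NPC step moves along a valley and up its wall, and a SOL step returns to the floor.

Let $\lambda$ satisfy $\max\{\tau^{1/5},13\eta\}\le\lambda\lesssim\eps^{1/4}$. Define
\[
\nu=13\eta/\lambda\le1,\qquad\bn=(\nu,1,\lambda),\qquad t=\gamma\nu/\nm\bn^2,\qquad\br=t\bn,\qquad\bH_0=\tfrac14\diag(0,-\lambda^2,1).
\]
These satisfy \eqref{e:steer}. The three equalities are immediate, and $\nm{\bH_0\br}\ge t\lambda/4\ge13\eta\gamma/12$. Also $t\le\gamma\nu\le26\tau/\lambda\le26\lambda^4$.

Let $\beta=\min\{1/4,(\zeta^{-2}-\zeta^{-1})/3\}$. Define a smooth function $\Psi$ by
\[
\Psi(u)=u+\chi(u^2/\beta^2)(u^2-u)\quad(|u|\le1/2),\qquad\Psi(u+1)=\Psi(u)+1 .
\]
Then $\Psi(u)=u^2$ near $0$, $\Psi(u)\ge u^2$ on $[0,1/2]$, $\Psi(u)\ge u$ on $[1/2,1]$, and $|\Psi(u)-u|\le2\beta$ everywhere. Hence
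\begin{equation}\label{e:psi}
u^2-\Psi(u)\le0\quad(0\le u\le1),\qquad\zeta^{-2}-\Psi(\zeta^{-1})\ge\beta .
\end{equation}
Put $M=\max\{\sup|\Psi'''|,\,416/(\beta\zeta)\}$. Since $\bar\alpha t=o(\lambda^2)$, there is an integer $j\ge0$ such that $\alpha_*=\bar\alpha\zeta^{-j}$ satisfies $M\lambda^2\le\alpha_*t<M\lambda^2/\zeta$. From now on, let $\ell=\alpha_*t$ and $E=\lambda^2\ell^2/8$. Our base function and trajectory are
\begin{gather*}
F(\bz)=-\gamma z_1-E\,\Psi(z_2/\ell)+z_3^2/8,\\
\bx_{2k}=k(\nu\ell+4\gamma,\ \ell,\ 0),\qquad\bx_{2k+1}=\bx_{2k}+\ell\bn .
\end{gather*}
We have $\nm{\nabla^2F}\le1/4$ for small $\eps$, and $\nm{\nabla^3F}\le1/8$. The Hessian is $\bH_0$ at every point of the trajectory.

\paragraph{From $\bx_{2k}$ to $\bx_{2k+1}$.} The gradient at $\bx_{2k}$ is $-\bb$. Along the direction $\br$,
\begin{equation}\label{e:ray}
F(\bx_{2k}+u\alpha_*\br)-F(\bx_{2k})=-u\gamma\nu\ell+E\big(u^2-\Psi(u)\big).
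\end{equation}
Acceptance requires this to be at most $-\rho u\gamma\nu\ell$. By \eqref{e:psi}, it is at most $-u\gamma\nu\ell$ for $0\le u\le1$. For $u=1/\zeta$ it is at least $u\gamma\nu\ell$, because the choice of $M$ gives $\beta E\ge2\gamma\nu\ell/\zeta$. So the forward line-search along $\br$ ends at $\bx_{2k+1}$.

\paragraph{From $\bx_{2k+1}$ to $\bx_{2k+2}$.} Here $-\bg=(\gamma,0,-\lambda\ell/4)$. We find $\kappa_0>0$, $\bs_1=-4\bg$, $\br_1=\bb$ and $\bH_0\br_1=\zero$. So $\bs_1$ is returned with type SOL. The unit step leads to $\bx_{2k+2}$, and is accepted because it decreases $F$ by $4\gamma^2+E$ while $\delta=4\gamma^2+2E$.

\paragraph{Number of cycles.} With $\ba=(\gamma,E/\ell,0)$, we have $F(\bz)+\ip{\ba,\bz}\ge-2\beta E$. Cap the term $-\ip{\ba,\bz}$. Each cycle raises $\ip{\ba,\bx}$ by $\gamma\nu\ell+4\gamma^2+E\lesssim\lambda^6$, since $\eps^2\lesssim\tau^{6/5}\le\lambda^6$. Its trial points exceed $\ip{\ba,\bx_{2k}}$ by at most a constant times $\lambda^6$. So there is an integer
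\begin{equation}\label{e:cycles}
N\gtrsim\Delta\lambda^{-6}
\end{equation}
such that the first $N$ cycles do not meet the cap.

\medskip
It remains to make MINRES return $\br$ at the even iterates, and to make it do so slowly.

\begin{theorem}\label{t:cycle}
Let \eqref{e:tol} hold and $d\ge3$. For some $f$ satisfying Assumption~\ref{as:smooth}, Algorithm~\ref{a:nmr} takes $\gtrsim\Delta\tau^{-6/5}$ NPC steps with $m=d-2$. In particular, $W\gtrsim d\Delta\tau^{-6/5}$.
\end{theorem}

\begin{proof}
Take $\lambda=\max\{\tau^{1/5},13\eta\}$. Since $\eta/\tau^{1/5}=\tau^{4/5}/\eps\lesssim1$, we have $\lambda\asymp\tau^{1/5}\lesssim\eps^{1/4}$. Apply Lemma~\ref{l:delay} with $n=d-3$. To the capped $F$, add the quadratic form with Hessian $\bJ$ in the last $n$ coordinates.

The first $N$ NPC line-searches have finitely many trial points, all with $z_3>0$, whereas the even iterates have $z_3=0$. Choose $R>0$ so that the balls of radius $R$ around the even iterates are disjoint and contain none of these trial points. At each $\bx_{2k}$, $k<N$, patch in a pair $(\bH,\bg)$ from Lemma~\ref{l:delay}. The perturbation can be made as small as we like after $R$ is fixed. So Assumption~\ref{as:smooth} holds by \eqref{e:patch}.

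MINRES now returns $\br$ at $\bx_{2k}$ with $m=d-2$, and $\delta=\nm\br^2=\ip{\bb,\br}$ as before. The patches change no function value that the algorithm inspects, and no derivative at an odd iterate. All gradients along the trajectory have norm at least $\gamma>\eps$. So the algorithm performs $N$ cycles, and \eqref{e:cycles} completes the proof.
\end{proof}

\subsection{Complexity Under the First Regularity Property}\label{s:quarter}

The cycle persists when we add curvature in the direction of the gradient. This shows that the threshold in Theorem~\ref{t:reg}(i) cannot be raised.

\begin{theorem}\label{t:quarter}
Let $a=1/2$, $d\ge3$ and $1/4<p<3/4$. Some $f$ satisfying Assumptions~\ref{as:smooth} and~\ref{as:one}, with $\sigma=\eps^p$, has $K\gtrsim\Delta\eps^{-3/2-3(p-1/4)/5}$.
\end{theorem}

\begin{proof}
It suffices to take $d=3$. Write $p=1/4+10\vartheta$, where $0<\vartheta<1/20$. Use the construction of Section~\ref{s:cycle} with $\lambda=\eps^{1/4+\vartheta}$, and put
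\[
\mu=2\eps^p,\qquad\gamma'=\frac\gamma{1-4\mu},\qquad\nu'=\nu+\frac{4\gamma'}\ell,\qquad\bq=(1,-\nu',0),\qquad R=\frac{\lambda\ell}2 .
\]
Then $\nu'\asymp\nu\asymp\eps^{1/4-\vartheta}$, $\ell\asymp\eps^{1/2+2\vartheta}$, $R\asymp\eps^{3/4+3\vartheta}$ and $\gamma=o(R)$. Add $\mu\ip{\bq,\bz}^2/2$ to the capped $F$, and redefine
\[
\bx_{2k}=k(\nu'\ell,\ell,0),\qquad\bx_{2k+1}=\bx_{2k}+\ell\bn .
\]
These points are at least $2R$ apart, $\ip{\bq,\bx_{2k}}=0$, and $\ip{\bq,\bx_{2k+1}}=-4\gamma'$. The count \eqref{e:cycles} is unchanged in order. We place a patch of radius $R$ at each point, using the stopping patch at $\bx_{2N}$.

\emph{Even iterates.} The gradient is $-\bb$ and the Hessian is $\bH_0+\mu\bq\bq^\top$. Patch the latter to $\bH=\bH_0+\mu\tilde\bq\tilde\bq^\top$, where
\[
\tilde\bq=\Big(1,\ -\frac\nu{1+\lambda^2},\ -\frac{\nu\lambda}{1+\lambda^2}\Big)
\]
is parallel to $\bb-\br$. The change has norm $\lesssim\mu(\nu\lambda+\gamma/\ell)\lesssim\eps^{3/4+8\vartheta}=o(R)$. Now $\kappa_0=\mu\gamma^2$ and $\bH\bb=\mu\gamma\tilde\bq$, so $\br_1=\br$ and $\bH\br=\bH_0\br$. By \eqref{e:steer}, MINRES returns $\br$ with type NPC. The curvature on $\Kr_1$ is $\mu\ge\sigma$.

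\emph{Odd iterates.} The gradient is $(-\gamma',4\mu\gamma'\nu',R/2)$. Its second entry is of order $\eps^{3/2+9\vartheta}=o(R^2)$, and we patch it to zero. Thus $-\bg=\bb'=(\gamma',0,-R/2)$. We also patch the Hessian to
\[
\bH'=\diag(0,-\lambda^2/4,\Lambda)+\mu\bq\bq^\top,
\]
where $\Lambda>1/4$ solves $\Lambda(4\Lambda-1)R^2=4\mu\gamma'^2(1-4\mu\nm\bq^2)$. The change is $\Lambda-1/4\lesssim\mu\gamma^2/R^2\lesssim\eps^{3/4+4\vartheta}=o(R)$.

We have $\bH'\bb'=\mu\gamma'\bq-(\Lambda R/2)\be_3$, and the equation for $\Lambda$ says exactly that $\kappa_0=4h_0^2>0$. Hence
\[
\bs_1=4\bb'=\bx_{2k+2}-\bx_{2k+1},\qquad\br_1=\big(\gamma,\ 4\mu\gamma'\nu',\ (4\Lambda-1)R/2\big).
\]
It follows that $\nm{\bH'\br_1}\lesssim\mu\gamma\asymp\eps^{5/4+10\vartheta}$, while $\eta\nm{\bH'\bs_1}\ge\eta R/2\asymp\eps^{5/4+3\vartheta}$. So $\bs_1$ is returned with type SOL.

Both $\bb'$ and $\bH'\bb'$ lie in the plane
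\[
v_2=\frac{\mu\nu'}{\Lambda-\mu}\Big(v_1+\frac{2\gamma'}Rv_3\Big).
\]
Every $\bv\in\Kr_2$ therefore has $|v_2|\le o(\mu)\nm\bv$, and
\[
\ip{\bv,\bH'\bv}=\mu(v_1-\nu'v_2)^2-\lambda^2v_2^2/4+\Lambda v_3^2\ge(1-o(1))\mu\nm\bv^2\ge\sigma\nm\bv^2 .
\]

\emph{Smoothness and line-searches.} By \eqref{e:patch}, the sum of the patches has $i$th derivative of size $o(R^{3-i})$. So Assumption~\ref{as:smooth} holds. For $0<u\le1/\zeta$, the new terms change \eqref{e:ray} by at most $8\mu\gamma'^2u^2+o(R^2)u\ell=o(u\gamma\nu\ell)$ in absolute value. This is smaller than the margins found after \eqref{e:ray}, so the forward line-search still ends at $\bx_{2k+1}$. The unit SOL step decreases $f$ by $4\gamma'^2(1-2\mu)+E$, while $\delta=4\gamma'^2+2E$, so it is accepted. The run thus satisfies Assumption~\ref{as:one} throughout, and $K=2N\gtrsim\Delta\eps^{-3/2-6\vartheta}$.
\end{proof}

Assumption~\ref{as:one} becomes weaker as $p$ grows. So Theorems~\ref{t:plane}(ii) and~\ref{t:quarter} rule out the rate $\eps^{-3/2}$ for all $p>1/2$ and all $p>1/4$, respectively.

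\subsection{The Order of the Two Tests}

Lemma~\ref{l:npcstep} used the failure of the inexactness test at the index where NPC is returned. Our last example shows that this is essential.

\begin{proposition}\label{p:order}
Exchange the two tests in Algorithm~\ref{a:minres}. There is a coercive $f$ on $\R^2$, satisfying Assumption~\ref{as:smooth} with $\Delta=1$, on which the iterates converge to a point with gradient norm $1$, for all $\eta>0$ and $\eps<1$. Assumption~\ref{as:one} holds with $\sigma=1/2$.
\end{proposition}

\begin{proof}
Let $q<1-\zeta$ be a positive integer power of $\zeta$, let $t_k=-q^k$, and let $c=(1-q)\zeta^j/\bar\alpha$ for a large integer $j$. Take a smooth nonincreasing $G$ on $[0,1]$ that equals $1$ on $[0,1/2]$ and $q^2$ near $1$. Define a continuous $\Phi$ by $\Phi(t)=(t-\arctan t)/2$ for $t\ge0$, by $\Phi'=-c$ for $t\le-1$, and by
\[
\Phi'(t)=-cq^{2k}\,G\Big(\frac{t-t_k}{t_{k+1}-t_k}\Big),\qquad t_k\le t\le t_{k+1},\quad k\ge0.
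\]
On $[t_k,t_{k+1}]$ we have $|\Phi''|\lesssim cq^k$ and $|\Phi'''|\lesssim c$, and $0\le\Phi(t_k)\le cq^{3k}$. For $t\ge0$ we have $|\Phi''|,|\Phi'''|\le1$, and $\Phi'(0)=\Phi''(0)=0$. So for small $c$, the function $f(\bz)=z_1^2/2+\Phi(z_2)$ is coercive and satisfies Assumption~\ref{as:smooth} with $\bx_0=(1,-1)$.

At $(1,t_k)$ the Hessian is $\diag(1,0)$, the curvature on $\Kr_1$ is at least $1/2$, and $\br_1=(0,cq^{2k})$ has zero curvature. So $\br_1$ is returned with type NPC. The step-size $\bar\alpha\zeta^{-j}q^{-k}$ lies on the search grid and leads to $(1,t_{k+1})$. It and all smaller ones are accepted, because $G=1$ on $[0,1/2]$, $G\ge0$ and $\rho<1/2$.

The next trial point has $z_2=q^k((1-q)/\zeta-1)>0$. There $\Phi\gtrsim q^{3k}$, with a constant independent of $c$, so it is rejected when $c$ is small. Hence $\bx_k=(1,t_k)\to(1,0)$, and the gradient norm never falls below $1$.
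\end{proof}

\section{Conclusions}\label{s:conc}

With the inexactness test first and a tolerance of order $\sqrt\eps$, smoothness alone gives Newton-MR the same worst-case iteration order as gradient descent. In high dimension, its operation complexity is $\Theta(d\,\eps^{-9/5})$, and a tolerance of order $\eps^{1/4}$ improves this to $\Theta(d\,\eps^{-3/2})$. The $O(\eps^{-3/2})$ iteration bound of \cite{LR} needs only the first regularity property. Its constant may decay like $\eps^p$, with threshold $p=1/4$, or $p=1/2$ if the second property is kept.

Our examples do not contradict the theorems of \cite{LR}, which take $\sigma$ and $\omega$ to be fixed. Except in Proposition~\ref{p:order}, the functions depend on $\eps$, and all of them assume exact arithmetic. We have not settled the borderline exponents $p=1/4$ and $p=1/2$. Nor have we determined the operation complexity for dimensions between fixed $d\ge2$, where it is $\Theta(\eps^{-2})$, and the range covered by Theorem~\ref{t:op}.

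\appendix
\section{MINRES: Standard Identities}\label{s:app}

The following facts are essentially classical; see \cite{HS,LR22}. We include a proof for completeness.

\begin{lemma}\label{l:basic}
Let $\bH$ be symmetric and $\bg\ne\zero$. Algorithm~\ref{a:minres} stops at some $m\le d$, and $\bH$ is positive definite on $\Kr_m$. For $j\le m$, the iterate $\bs_j$ is unique and $y_j=\gamma^2-\phi_j^2$. Moreover, \eqref{e:orth} and \eqref{e:expand} hold.
\end{lemma}

\begin{proof}
The least-squares property gives $\br_j\perp\bH\Kr_j$, and hence $y_j=\gamma^2-\phi_j^2$. For $i<j$, we have $\br_i\in\Kr_j$ and $\br_i-\br_j\in\bH\Kr_j$. This gives the two equalities in \eqref{e:orth}.

If the solver reaches index $j$, then $\kappa_0,\dots,\kappa_{j-1}>0$. So $\br_0,\dots,\br_{j-1}$ form an $\bH$-orthogonal basis of $\Kr_j$, and $\bH$ is positive definite there. Thus $j\le d$, and $\bs_j$ is unique.

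Since $\bs_i+t\br_i\in\Kr_{i+1}$ for all $t$, we have $\phi_{i+1}^2\le\min_t\nm{\br_i-t\bH\br_i}^2=\phi_i^2-\kappa_i^2/h_i^2$. This is the inequality in \eqref{e:orth}. Finally, the coefficient of $\br_i$ in $\bs_m$ is $\ip{\br_i,\bH\bs_m}/\kappa_i=\ip{\br_i,\br_0-\br_m}/\kappa_i=(\phi_i^2-\phi_m^2)/\kappa_i$, which is \eqref{e:expand}.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{CDHS} Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.} 184, 2020.
\bibitem{CGT10} C. Cartis, N. I. M. Gould and Ph. L. Toint. On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. \emph{SIAM J. Optim.} 20, 2010.
\bibitem{CGT18} C. Cartis, N. I. M. Gould and Ph. L. Toint. Worst-case evaluation complexity and optimality of second-order methods for nonconvex smooth optimization. arXiv:1709.07180.
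\bibitem{GJT} S. Gratton, S. Jerad and Ph. L. Toint. Yet another fast variant of Newton's method for nonconvex optimization. \emph{IMA J. Numer. Anal.} 45, 2025.
\bibitem{GPS} A. Greenbaum, V. Pt\'ak and Z. Strako\v s. Any nonincreasing convergence curve is possible for GMRES. \emph{SIAM J. Matrix Anal. Appl.} 17, 1996.
\bibitem{HS} M. R. Hestenes and E. Stiefel. Methods of conjugate gradients for solving linear systems. \emph{J. Res. Nat. Bur. Standards} 49, 1952.
\bibitem{LiLin} H. Li and Z. Lin. Restarted nonconvex accelerated gradient descent: no more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity. \emph{J. Mach. Learn. Res.} 24, 2023.
\bibitem{Lim} A. Lim and F. Roosta. Complexity guarantees for nonconvex Newton-MR under inexact Hessian information. arXiv:2308.09912.
\bibitem{LR22} Y. Liu and F. Roosta. MINRES: from negative curvature detection to monotonicity properties. \emph{SIAM J. Optim.} 32, 2022.
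\bibitem{LR} Y. Liu and F. Roosta. A Newton-MR algorithm with complexity guarantees for nonconvex smooth unconstrained optimization. arXiv:2208.07095.
\bibitem{Mish} K. Mishchenko. Regularized Newton method with global $O(1/k^2)$ convergence. \emph{SIAM J. Optim.} 33, 2023.
\bibitem{NP} Yu. Nesterov and B. T. Polyak. Cubic regularization of Newton method and its global performance. \emph{Math. Program.} 108, 2006.
\bibitem{PS} C. C. Paige and M. A. Saunders. Solution of sparse indefinite systems of linear equations. \emph{SIAM J. Numer. Anal.} 12, 1975.
\bibitem{RMO} F. Rahbarnia, D. Monnet and D. Orban. A modified quasi-Newton method for unconstrained optimization with nonpositive curvature detection and structured complexity. arXiv:2611.25133.
\bibitem{RLXM} F. Roosta, Y. Liu, P. Xu and M. W. Mahoney. Newton-MR: inexact Newton method with minimum residual sub-problem solver. arXiv:1810.00303.
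\bibitem{ROW} C. W. Royer, M. O'Neill and S. J. Wright. A Newton-CG algorithm with complexity guarantees for smooth unconstrained optimization. \emph{Math. Program.} 180, 2020.
\bibitem{SR} O. Smee and F. Roosta. Primal-dual inexact Newton-MR for nonconvex optimization with equality constraints. arXiv:2609.09683.
\bibitem{ZLOM} H. Zeng, Y. Liu, W. Ouyang and A. Milzarek. A MINRES-based linesearch algorithm for nonconvex optimization with non-positive curvature detection. arXiv:2601.01575.
\bibitem{Zhou} D. Zhou. Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438.
\end{thebibliography}

\end{document}
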